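# On the Waveform Capacity of Nondispersive Optical Fibers with In-Band Jointly Wiener Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** At high signal-to-noise ratio $\rho$, the per-sample capacity of a zero-dispersion fiber is $\frac12\log(\rho/2)+o(1)$, and the received phase contributes nothing. This paper determines what is gained by observing the whole waveform. The model is the jointly Wiener extension of the per-sample channel, with the input and the amplifier noise confined to the same band and no limit on the receiver bandwidth. For every positive Kerr coefficient and a noiseless receiver, the capacity per input degree of freedom is $\log(4\rho)+o(1)$, which is 6 dB better than the linear fiber. If the receiver adds white noise at $\theta$ times the amplifier noise density, the capacity lies between $\log(3\rho)$ and $\log\big((3+\frac1{1+4\theta})\rho\big)$, up to $o(1)$. Two weaker lower bounds are proved for wider noise bands, one of them without the jointly Wiener assumption.

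**Index Terms.** Channel capacity, optical fiber, nonlinear phase noise, random polynomials.

## I. Introduction

In a fiber without dispersion, the Kerr effect rotates each sample of the field by an angle proportional to the intensity accumulated along the way. Amplifier noise makes this angle random. At high power it is nearly uniform modulo $2\pi$, so an isolated sample carries information only in its amplitude.

The law of one sample was found by Mecozzi [2]. Turitsyn *et al.* [3] showed that its capacity is unbounded, and Yousefi and Kschischang [1] obtained the asymptote $\frac12\log(\rho/2)$. Later work bounded this capacity tightly [4] and described an intermediate range of doubly logarithmic growth [5], [6]. In [1] it is observed that the output has more samples than the input has degrees of freedom, and that the extra samples might help the receiver. They are then discarded. The present paper asks how much they are worth.

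The question requires a joint law for all samples. Kramer [7] formulated one, the jointly Wiener model, and showed that a noisy receiver of fixed bandwidth still has pre-log at most $1/2$. He also showed that nonlinearity can increase capacity when the receiver is wideband, but in an example without amplifier noise [7, App. G]. The upper bound $\log(1+\mathrm{SNR})$ of [8] is normalized by the bandwidth of the propagating signal. Its authors, citing [9], note that normalizing by the input bandwidth may give a larger value.

The best earlier lower bound that we know for our channel comes from direct detection. When signal and noise share one band, observing only the intensity loses at most one bit per degree of freedom [10] (see also [11]). Since the Kerr effect preserves intensity, a noiseless receiver achieves $\log(\rho/2)$. We improve this by three bits and prove that no further improvement is possible at high power.

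In Sec. III, we define the model and state the main theorem. It assumes jointly Wiener noise in the input band and a receiver of unlimited bandwidth.

In Sec. IV, we show that the nonlinear phase can be unwrapped from the waveform. It then becomes a second measurement of the signal, less noisy than the amplitude. Its value depends on the small singular values of a random Sylvester matrix, for which we give two estimates that are uniform in the block length.

In Sec. V, we prove the lower bounds, with and without receiver noise, and a converse for all inputs.

In Sec. VI, we discuss the limitations of the model and prove two bounds for wider noise bands. The second holds for the sampled model of [1] itself.

## II. Notation

Logarithms are natural and $j=\sqrt{-1}$. The block length is $n\ge2$, and $d=n-1$, $m=2n-1$. Signals have period $n$, and $\|\cdot\|$ is the norm of $L^2[0,n]$. With $\zeta=e^{2\pi jt/n}$, the signal space $\mathcal H$ consists of the functions
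$$x=n^{-1/2}\sum_{s=0}^{d}x_s\zeta^s,\qquad \|x\|^2=\sum_s|x_s|^2 .$$
We also regard $x$ as a polynomial in $\zeta$, and put $x^*(\zeta)=\zeta^d\,\overline{x(1/\bar\zeta)}$. The intensity $|x|^2$ lies in the $m$-dimensional space $\mathcal T$ of real trigonometric polynomials of degree at most $d$.

A random element of $\mathcal H$ is *white of variance $v$* if its coefficients are independent $\mathcal N_{\mathbb C}(0,v)$, and *standard* if $v=1$. The letter $Z$ denotes an element of $\mathcal T$ with independent $\mathcal N_{\mathbb R}(0,1)$ coordinates, independent of everything else.

The letter $c$ denotes constants that depend at most on the channel parameters $\kappa,\theta$ defined below. A quantity is $o(n)$ if its ratio to $n$ vanishes when first $n\to\infty$ and then $\rho\to\infty$.

## III. Channel Model

Propagation without dispersion is governed by
$$\partial_zQ=j\gamma|Q|^2Q+V,\qquad 0\le z\le\mathcal L, \tag{1}$$
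where the amplifier noise $V$ is Gaussian and white in $z$. At each fixed time, the output has the law of
$$\big(Q_0+W(\mathcal L)\big)\exp\Big(j\gamma\int_0^{\mathcal L}|Q_0+W(z)|^2dz\Big),$$
where $W$ is a complex Wiener process [1], [2]. The jointly Wiener model [7, (36), (43)] uses this formula at all times, with a single bandlimited Wiener process, and adds white noise at the receiver.

We take the noise band equal to the input band. Let $\sigma^2$ be the accumulated amplifier noise power and $\mathcal P$ the launch power. Measure distance in units of $\mathcal L$, time in Nyquist intervals, and amplitude in units of $\sigma$. Put $\rho=\mathcal P/\sigma^2$ and $\kappa=\gamma\mathcal L\sigma^2$. One block of the channel is then
$$Y=Be^{j\kappa\Psi}+\sqrt\theta\,N,\qquad B=X+W(1),\qquad \Psi=\int_0^1|X+W(z)|^2dz. \tag{2}$$
Here $X\in\mathcal H$ satisfies $\mathsf E\|X\|^2\le n\rho$, and $W$ is a Wiener process in $\mathcal H$ with $W(1)$ standard. The receiver noise $N$ is complex white noise of unit density at all frequencies. The three are independent.

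The capacity $\mathcal C$ is the limit of $\frac1n\sup I(X;Y)$ as $n\to\infty$. All our bounds hold for both the lower and the upper limit, so we do not distinguish them. For $\kappa=0$ one has $\mathcal C=\log(1+\rho/(1+\theta))$. For $\theta=0$, the samples $Y(0),\dots,Y(n-1)$ are the independent per-sample channels of [1].

**Theorem 1.** *Fix $\kappa>0$ and $\theta\ge0$ in* (2), *and let $\rho\to\infty$. If $\theta=0$, then*
$$\mathcal C=\log(4\rho)+o(1).$$
*If $\theta>0$, then*
$$\log(3\rho)-o(1)\le\mathcal C\le\log\Big(\Big(3+\frac1{1+4\theta}\Big)\rho\Big)+o(1).$$

*Remark 1.* The two bounds differ by less than 0.42 bit, and the gap closes as $\theta\to\infty$. However noisy its receiver, the nonlinear channel eventually outperforms a linear fiber with a noiseless receiver.

## IV. An Algebraic Description of the Output

### A. Unwrapping the nonlinear phase

**Lemma 2.** *Let $B,B'$ be nonzero trigonometric polynomials, let $\Psi,\Psi'$ be real ones, and let $\kappa>0$. If $Be^{j\kappa\Psi}=B'e^{j\kappa\Psi'}$, then $\Psi-\Psi'$ is constant.*

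*Proof.* The identity extends to all $\zeta\ne0$, so $e^{j\kappa(\Psi-\Psi')}$ is a rational function. The exponential of a nonconstant Laurent polynomial has an essential singularity at $0$ or $\infty$. ∎

Thus the noiseless waveform determines $B$ and $\Psi$ up to one real number per block. Define the real-linear map
$$L_b:\mathcal H\to\mathcal T,\qquad L_bv=2\Re(\bar bv),$$
which is the derivative of $b\mapsto|b|^2$. With $W_{\rm av}=\int_0^1W\,dz$, we have
$$\Psi=|B|^2+L_BD+R,\qquad D=W_{\rm av}-W(1),\qquad R=\int_0^1|W(z)-W(1)|^2dz. \tag{3}$$
The remainder satisfies $\mathsf E\|R\|^2\le cn$, whereas $L_B$ grows like $\sqrt\rho$. This suggests that the receiver can solve for $D$.

Per coefficient, $D$ has variance $1/3$ and covariance $-1/2$ with $W(1)$. Hence
$$B+\tfrac32D-X\quad\text{is white of variance } 1+\tfrac34-\tfrac32=\tfrac14. \tag{4}$$

*Remark 2.* This factor of four is already present in the covariance matrix of the $2\times2$ model in [1, Sec. V]. For a single sample at high power, the reduction modulo $2\pi$ makes it inaccessible.

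### B. The intensity map

The map $L_b$ annihilates $jb$. Let $s_1,\dots,s_m$ be its singular values and $J(b)=\prod_is_i$. Summing over a basis gives $\sum_is_i^2=4\|b\|^2$.

Since $\zeta^dL_bv=b^*v+bv^*$, the complexification of $L_b$ is $\sqrt{2/n}$ times the coefficient matrix of $(v,w)\mapsto p^*v+pw$, where $p=\sum b_s\zeta^s$. Deleting the column of $v_0$ or of $v_d$ leaves a minor equal, up to sign, to $b_0$ or $b_d$ times the Sylvester resultant. The Cauchy–Binet formula gives
$$J(b)\ge(2/n)^{m/2}\max(|b_0|,|b_d|)\,|\mathrm{Res}(p,p^*)|. \tag{5}$$

Let $\zeta_1,\dots,\zeta_d$ be the zeros of $b$. As in [10], a generic intensity determines the pairs $\{\zeta_i,1/\bar\zeta_i\}$. We call the choice of one zero from each pair the *branch* of $b$. Intensity and branch together determine $b$ up to a phase, that is, up to a circle of length $2\pi\|b\|$. For random $b$ with a density, the coarea formula therefore gives
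$$h(|b|^2)\ge h(b)+\mathsf E\log J(b)-H(\text{branch}\mid|b|^2)-\mathsf E\log(2\pi\|b\|), \tag{6}$$
and likewise under conditioning.

Put $K(\zeta)=\frac1n\sum_{s=0}^d|\zeta|^{2s}$. The normalized size of $b$ at the mirror image of a zero is
$$\beta_i=|b(1/\bar\zeta_i)|\big/K(1/\bar\zeta_i)^{1/2}.$$
The next two lemmas are proved in the appendices.

**Lemma 3.** *For standard $b$, $\ \mathsf E\sum_is_i^{-1/2}\le cn$ and $\mathsf E\sum_i\beta_i^{-1/2}\le cn$.*

**Lemma 4.** *For standard $b$, $\ \mathsf E\,J(b)^{-1/4}\le c^n$.*

In particular, $\lambda_n=\mathsf E\log J(b)$ is finite for standard $b$.

### C. Entropy of the intensity

We need a form of the Wasserstein continuity of entropy (compare [12]).

**Lemma 5.** *Let $U,U'$ be square-integrable vectors in $\mathbb R^k$ with $\mathsf E\|U-U'\|^2=\epsilon^2$, and let $G$ be an independent $\mathcal N_{\mathbb R}(0,I)$ vector. Then*
$$|h(U+\tau G)-h(U'+\tau G)|\le\sqrt k\,\epsilon/\tau+\epsilon^2/(2\tau^2).$$

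*Proof.* The density $f$ of $y=U'+\tau G$ satisfies $\nabla^2\log f\succeq-\tau^{-2}I$ and $\mathsf E\|\nabla\log f(y)\|^2\le k/\tau^2$. Expand the right side of $h(U+\tau G)\le-\mathsf E\log f(y+U-U')$ about $y$ and apply Cauchy–Schwarz. Then exchange $U$ and $U'$. ∎

By Jensen's inequality, the same bound holds for conditional entropies. Twice the bound therefore holds for mutual informations.

**Lemma 6.** *Let $b,\eta$ be independent and standard, and let $0<\delta\le1$.*

*(a) For a function $\omega$ that is independent of $n$ and vanishes as $\delta\to0$,*
$$h(|b|^2\mid b+\delta\eta)\ge h(b\mid b+\delta\eta)+\lambda_n-n\omega(\delta)-c\log n.$$

*(b) For $\delta^2\le\tau\le\delta$,*
$$h(|b+\delta\eta|^2+\tau Z\mid b)\le\tfrac m2\log(\pi e\delta^2)+\lambda_n+cn\big(\delta^2/\tau+\sqrt{\tau/\delta}\big).$$

*(c) Let $\xi$ be standard, and let $a$ be independent of $\xi$ and white of fixed variance. For each $\varepsilon>0$ there is $\tau>0$ such that, for all large $n$,*
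$$I(Z;|a+\xi|^2+\tau Z\mid a)\le\varepsilon n.$$

*Proof.* (a) From each pair $\{\zeta_i,1/\bar\zeta_i\}$, guess the point at which $|b+\delta\eta|/\sqrt K$ is smaller. Given $b$, an error requires $\delta(|g_1|+|g_2|)\ge\beta_i$, where $g_1,g_2$ are each $\mathcal N_{\mathbb C}(0,1)$. This has probability at most $c(\delta/\beta_i)^{1/2}$. By Lemma 3, the expected fraction of errors is at most $c\sqrt\delta$.

The error pattern determines the branch. Its entropy is at most $n\omega(\delta)$, where $\omega(\delta)$ is the binary entropy of $\min(\frac12,c\sqrt\delta)$. Now apply (6).

(b) We have $|b+\delta\eta|^2=|b|^2+\delta L_b\eta+\delta^2|\eta|^2$. By Lemma 5, removing the last term changes the entropy by at most $cn\delta^2/\tau$. What remains is conditionally Gaussian, with covariance eigenvalues $\delta^2s_i^2/2+\tau^2$. Use $\frac12\log(1+u^2)\le2\sqrt u$ and Lemma 3.

(c) For small $\delta$, split $\xi$ into two independent parts so that $a+\xi=\mu(b+\delta\eta)$, where $\mu$ is a constant and $\eta$ is independent of $(a,b)$. Conditioning also on $b$ can only increase the information. After rescaling, it suffices to bound
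$$h(|b+\delta\eta|^2+\delta^{3/2}Z\mid b)-h(|b+\delta\eta|^2\mid b).$$
The pair $\big((b+\delta\eta)/\sqrt{1+\delta^2},\ \sqrt{1+\delta^2}\,b\big)$ has the law of $(b,b+\delta\eta)$. By (a), the second entropy is therefore at least $n\log(\pi e\delta^2)+\lambda_n-n\omega(\delta)-c\log n$. By (b), the difference is at most $n\omega(\delta)+cn\delta^{1/4}+O_\delta(\log n)$. Choose $\delta$ small. ∎

## V. Bounds on the Capacity

This section proves Theorem 1. In both lower bounds, $X$ is white of variance $\rho$. We may give the receiver discrete side information, provided that its entropy is subtracted from the mutual information.

### A. Lower bound for a noiseless receiver

Suppose first that $B$ and $\Psi$ are known. Let $L^+$ be the pseudo-inverse of $L_B$ restricted to the singular values that are at least $\rho^{1/10}$. Put
$$\Pi=I-L^+L_B,\qquad \hat D=L^+(\Psi-|B|^2).$$
By (3), $\hat D-D=L^+R-\Pi D$. The first term has mean square at most $cn\rho^{-1/5}$.

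By Lemma 3, the projection $\Pi$ has expected rank at most $1+cn\rho^{-1/5}$. Moreover, $D+B/(2+2\rho)$ is white of variance at most $1/3$ and independent of $B$. Hence
$$\mathsf E\|\hat D-D\|^2\le c(1+n\rho^{-1/5}).$$
By (4), the estimate $\hat X=B+\frac32\hat D$ has mean square error $n/4+o(n)$.

Now give the receiver the time average of $\Psi$, rounded to a multiple of $1/n$. For fixed $\rho$, this has entropy $O(\log n)$. By Lemma 2, the receiver then knows $\Psi+u$ and $Be^{-j\kappa u}$ for some $|u|\le1/n$. Applied to this pair, the estimator returns $e^{-j\kappa u}(\hat X+\frac32L^+u)$, whose mean square error is still $n/4+o(n)$. The Gaussian maximum-entropy bound gives
$$I(X;Y)\ge n\log\frac{n\rho}{n/4+o(n)}-O(\log n)=n\log(4\rho)-o(n).$$

### B. Lower bound with receiver noise

Lemma 2 uses exact analytic continuation, so for $\theta>0$ it must be replaced by a stable argument. We recover $\Psi$ to accuracy $o(\sqrt\rho)$, and recover $B$ just well enough to identify the branch.

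*Step 1: A preliminary estimate.* Let $y=Be^{j\kappa\Psi}$. Form $y'$ in the same way from $B+\eta/\rho$ and $\Psi+Z/\rho$, with $\eta$ standard and independent. This perturbed pair carries at most $cn\log\rho$ nats about $(B,\Psi)$. Given the pair, $Y$ carries at most $\mathsf E\|y-y'\|^2/\theta\le cn$ more. So $I(y;Y)\le cn\log\rho$.

By Duncan's theorem [13], the minimum mean square error in estimating $y$ is at most $\theta I(y;Y)$. Let the receiver draw $(\hat B,\hat\Psi)$ from the posterior law of $(B,\Psi)$, and put
$$b=\frac B{\sqrt{1+\rho}},\qquad\hat b=\frac{\hat B}{\sqrt{1+\rho}},\qquad g=\kappa(\Psi-\hat\Psi).$$
Both $b$ and $\hat b$ are standard, and $(b,\hat b,g)$ is stationary in $t$. A posterior sample has twice the minimum error, so for every $t$,
$$\mathsf E\big|b(t)e^{jg(t)}-\hat b(t)\big|^2\le c\rho^{-1}\log\rho. \tag{7}$$

*Step 2: Recovering $\Psi$.* Let $\epsilon=\rho^{-2/5}$ and $\Theta=\epsilon^{-1}\int_0^\epsilon e^{jg}dt$. The derivatives of $b$ and $\hat b$ have bounded second moments, so (7) gives
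$$\mathsf E\,|b(0)|^2\,|\Theta-e^{jg(0)}|^2\le c\epsilon^2.$$
Since $\Pr(|b(0)|^2\le\epsilon)\le\epsilon$, it follows that $\Pr(|\Theta|<\frac12)\le c\epsilon$.

Because $g\in\mathcal T$, we have $\mathsf E|g'''(t)|\le c\rho$. On $[0,\epsilon]$, the expected maximal distance of $g$ from its quadratic Taylor polynomial is thus at most $c\rho\epsilon^3=c\rho^{-1/5}$. Van der Corput's estimate [14, Ch. VIII] gives
$$\Big|\int_0^1e^{j(a_1u+a_2u^2)}du\Big|\le c|a_1|^{-1/2}$$
for all real $a_1,a_2$. Together these facts show that, for a constant $c_1$,
$$\Pr\big(|g'(t)|\ge c_1\rho^{2/5}\big)\le c\rho^{-1/5}. \tag{8}$$

At $m$ equally spaced times, give the receiver the integer nearest to $g'(t)/(2c_1\rho^{2/5})$. Each integer has absolute mean at most $c\rho$ and, by (8), is nonzero with probability at most $c\rho^{-1/5}$. The total entropy is at most $cn\rho^{-1/5}\log\rho$. Sampling at these times is a multiple of an isometry on $\mathcal T$, so the receiver now knows $g'$ to within $c\sqrt n\,\rho^{2/5}$ in norm.

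Give it also the Fourier coefficients of $g$ with index at most $n\rho^{-1/20}$ in absolute value, rounded to unit precision. For large $n$ this costs at most $cn\rho^{-1/20}\log\rho$. The other coefficients are obtained from those of $g'$, which amplifies their errors by at most $\rho^{1/20}$. At a total cost of $o(n)$, the receiver thus has $\tilde\Psi\in\mathcal T$ with
$$\mathsf E\|\tilde\Psi-\Psi\|^2\le cn\rho^{9/10}. \tag{9}$$

*Step 3: Recovering $b$ coarsely.* We claim that $g'\to0$ in probability, uniformly on bounded intervals, along every sequence with $n,\rho\to\infty$.

Put $f=g'$ and $F(t)=f(t)/f(0)$, with $F=1$ if $f\equiv0$. We first show that $F$ is tight as a random entire function. If $t_i$ are the complex zeros of $f$, Hadamard factorization gives
$$\log|F(t)|\le|t|\,|F'(0)|+\tfrac12|t|^2\sum_i|t_i|^{-2}.$$
The real parts of the $t_i$ form a stationary point process of intensity at most 2, so the sum is tight.

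To bound $F'(0)$, let $w_i$ be the zeros of the polynomial $\zeta^df$. For real $t$,
$$\Big|\frac{f'}f\Big|\le\frac\pi n\big(2d+|H_1|+|H_2|\big),\qquad H_1=\sum_{|w_i|\ge1}\frac{w_i+\zeta}{w_i-\zeta},\quad H_2=\sum_{|w_i|<1}\frac{1+\bar w_i\zeta}{1-\bar w_i\zeta}.$$
Each $H_l$ has nonnegative real part in the unit disc, and $0\le H_l(0)\le2d$. Since $|H_l|^{1/2}\le\sqrt2\,\Re H_l^{1/2}$, the mean of $|H_l|^{1/2}$ on the circle is at most $2\sqrt d$. Stationarity gives $\mathsf E|F'(0)|^{1/2}\le c$, and tightness follows.

Pass to a subsequence and a Skorokhod representation. Then $b,\hat b,F$ converge locally uniformly, $e^{jg(0)}$ converges, and $f(0)\to\Lambda\in[-\infty,\infty]$. By (7), we may also assume that $be^{jg}-\hat b\to0$ locally in $L^2$. The limits of $b$ and $\hat b$ are Gaussian processes with flat spectrum on $[0,1]$. They are entire of order at most one.

If $|\Lambda|=\infty$, integration by parts shows that $be^{jg}\to0$ weakly on an interval where $F\ge\frac12$. Then $\hat b$ vanishes there, which has probability zero.

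So $\Lambda$ is finite, and in the limit $\hat b/b$ is a constant times $\exp(j\Lambda\int_0^tF)$. This quotient is entire of order at most one, hence $\hat b=ue^{j\Lambda t}b$ with $|u|=1$. By ergodicity, the time average of $|b|^2$ is $1$, and those of $b'\bar b$ and $\hat b'\bar{\hat b}$ are both $j\pi$. The last two differ by $j\Lambda$, so $\Lambda=0$. This proves the claim.

Give the receiver $g$ modulo $2\pi$ at the multiples of $\ell$, to precision $1/\ell$. This costs at most $(n/\ell+1)\log(c\ell)$. The receiver removes the resulting piecewise constant phase from $\hat b$ and projects onto $\mathcal H$, obtaining $\tilde b$. Let $\ell\to\infty$ slowly with $\rho$. The cost is $o(n)$, and (7) and the claim give
$$\mathsf E\|\tilde b-b\|^2=o(n). \tag{10}$$

*Step 4: The information.* Let $A=X+W_{\rm av}$, so that $a=A/\sqrt{\rho+1/3}$ is standard. We have $\mathsf E\|a-b\|^2=o(n)$. Also $\Psi-|A|^2=\int_0^1|W-W_{\rm av}|^2dz$ has mean square norm at most $cn$.

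Fix $\delta>0$ and, with a new independent standard $\eta$, put
$$S_1=|A|^2+\rho^{19/40}Z,\qquad S_2=a+\delta\eta.$$
The receiver can add the same noises to $\tilde\Psi$ and $\tilde b$. Apply Lemma 5 after scaling both noises to unit variance. By (9) and (10),
$$I(X;Y)\ge I(X;S_1,S_2)-o(n)\ge I(X;S_2)+h(|A|^2\mid S_2)-h(S_1\mid X)-o(n).$$

Lemma 6(a) gives
$$h(|A|^2\mid S_2)\ge m\log\rho+h(a\mid S_2)+\lambda_n-n\omega(\delta)-o(n).$$
Since $W_{\rm av}$ is white of variance $1/3$, Lemma 6(b) applies to $S_1/\rho$ with parameters $(3\rho)^{-1/2}$ and $\rho^{-21/40}$. It gives
$$h(S_1\mid X)\le\tfrac m2\log(\pi e\rho/3)+\lambda_n+o(n).$$
Finally,
$$I(X;S_2)+h(a\mid S_2)=h(a)-I(a;S_2\mid X)\ge n\log(\pi e)-n/(\rho\delta^2).$$
The terms $\lambda_n$ cancel, leaving $I(X;Y)\ge n\log(3\rho)-n\omega(\delta)-o(n)$. Let $\delta\to0$.

### C. Upper bound

The remainder $R$ in (3) also carries information about the noise. A transmitter could expose it by making $L_B$ nearly singular. We show that the entropy this costs cancels the gain, up to $o(n)$.

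Let $X$ be any admissible input, and reveal $\Psi$ to the receiver. Multiplication by $e^{-j\kappa\Psi}$ leaves the receiver noise white and independent of $(X,W)$. Only its projection $N_0$ onto $\mathcal H$ then matters. In this subsection, put
$$U=W(1)+\sqrt\theta N_0,\qquad B=X+U,\qquad D=W_{\rm av}-U,\qquad R=\int_0^1|W-U|^2dz.$$
Then $I(X;Y)\le I(X;B,\Psi)$, and again $\Psi=|B|^2+L_BD+R$.

*Step 1: Smoothing $\Psi$.* Let $\psi(z)=\sin(2\pi z)/(\sqrt2\pi)$ and $\xi=\int_0^1\psi'dW$. Then $\xi$ is standard and independent of $W^\circ=W-\psi\xi$. Since $\psi(1)=0$ and $\int\psi=0$, the field $B$ does not involve $\xi$, and
$$\Psi=\nu|a+\xi|^2+\Psi^\circ,\qquad\nu=\int\psi^2,\qquad a=\nu^{-1}\int\psi W^\circ.$$
Here $a$ is white and $\Psi^\circ$ is a function of $(X,W^\circ)$. The chain rule gives
$$I(X;B,\Psi)\le I(X;B,\Psi+\tau Z)+I(Z;\Psi+\tau Z\mid X,W^\circ,N_0).$$
Given $\varepsilon>0$, use Lemma 6(c) to fix $\tau$ so that the last term is at most $\varepsilon n$ for large $n$. This choice does not depend on $X$ or $\rho$.

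*Step 2: Revealing most of $D$.* Let $\chi(z)=6z(1-z)$, so that $\chi(1)=0$, $\int\chi=1$ and $\int\chi'^2=12$. For $\delta<\min(\tau,12^{-1/2})$ we can write $W=W_1+\delta\chi\eta$, with $\eta$ standard and independent of the Gaussian process $W_1$. Define $D_1,R_1$ from $W_1$ as $D,R$ were defined from $W$. Then $B$ does not involve $\eta$, and
$$D=D_1+\delta\eta,\qquad\mathsf E\|R-R_1\|^2\le cn\delta^2.$$

Reveal $D_1$. The conditional variance of a coefficient of $U$ is
$$v=1+\theta-\frac{(1/2+\theta)^2}{1/3+\theta-\delta^2},\qquad\text{and}\qquad\lim_{\delta\to0}\frac1v=3+\frac1{1+4\theta}.$$
The statistic $T=B-\mathsf E[U\mid D_1]$ is $X$ plus white noise of variance $v$, and $(X,T)$ is independent of $D_1$. Hence
$$I(X;B,D_1)=n\log(1+\rho/v)-\Delta,\qquad\Delta=n\log\big(\pi e(\rho+v)\big)-h(T)\ge0. \tag{11}$$
The deficit $\Delta$ bounds the divergence of $T$ from the white law of variance $\rho+v$. Since $B$ is $T$ plus independent white noise, $\Delta$ also bounds the divergence of $b=B/\sqrt{\rho+1+\theta}$ from the standard law.

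*Step 3: Counting singular directions.* Let $k$ be the number of singular values of $L_B$ below $\rho^{1/4}$. The corresponding singular values of $L_b$ are below $\rho^{-1/4}$, and the squares of all of them sum to $4\|b\|^2$. Thus
$$\tfrac k4\log\rho\le-\log J(b)+4\|b\|^2.$$
The variational formula for divergence and Lemma 4 give $-\frac14\mathsf E\log J(b)\le\Delta+cn$. Therefore
$$\mathsf Ek\le c(n+\Delta)/\log\rho. \tag{12}$$

*Step 4: The remaining information.* By Lemma 5,
$$I(X;\Psi+\tau Z\mid B,D_1)\le I(X;R_1+\delta L_B\eta+\tau Z\mid B,D_1)+cn\delta/\tau.$$
On the right, $R_1$ is observed in conditionally independent Gaussian noise. Along the $i$th left singular vector of $L_B$, that noise has variance $\sigma_i^2=\delta^2s_i^2/2+\tau^2$. Let $q_i$ be the conditional second moment of $R_1$ in this direction, so that $\mathsf E\sum q_i\le cn$. The information is at most $\mathsf E\sum\frac12\log(1+q_i/\sigma_i^2)$.

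Bound a term by $q_i/(\delta^2\sqrt\rho)$ if $s_i\ge\rho^{1/4}$, and by $\sqrt{q_i}/\tau$ otherwise. By Cauchy–Schwarz and (12), the sum is at most
$$\frac{cn}{\delta^2\sqrt\rho}+\frac{c\sqrt{n\,\mathsf Ek}}\tau\le\frac{cn}{\delta^2\sqrt\rho}+\frac{c(n+\Delta)}{\tau\sqrt{\log\rho}}.$$
For large $\rho$, the multiple of $\Delta$ here is absorbed by $-\Delta$ in (11). Uniformly over inputs,
$$I(X;Y)\le n\log(1+\rho/v)+\varepsilon n+cn\delta/\tau+o(n).$$
Let $\delta\to0$ and then $\varepsilon\to0$. This completes the proof of Theorem 1. ∎

## VI. Spectral Considerations

Theorem 1 counts information per degree of freedom of the input. The output occupies a band that grows with the power, so the theorem is not a statement about spectral efficiency in a shared fiber. For the same reason it is consistent with the upper bounds of [7] and [8].

The model has two further limitations. The jointly Wiener law agrees with (1) at each instant and on the Nyquist grid, but not in general. Also, a real amplifier must cover the broadened signal, and so adds noise outside the input band. Both points are discussed in [7]. We do not claim the constant 4 without these assumptions, but two lower bounds remain.

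For the rest of this section, the noise occupies $M=\lceil\alpha n\rceil$ consecutive tones that include those of the input. Its density is unchanged, and $\theta=0$.

**Theorem 7.** *In the jointly Wiener model with a noiseless waveform receiver, for fixed $\kappa>0$ and $\alpha\ge1$,*
$$\mathcal C\ge\log(8\rho/5)-o(1)\qquad(\rho\to\infty).$$

*Proof.* Take $X$ white of variance $\rho$, and recover $B$ and $\Psi$ as in Sec. V-A. Let $\hat X$ be the projection onto $\mathcal H$ of
$$B+\tfrac34(\Psi-|B|^2)\frac B{1+|B|^2}.$$
Put $u=X/|X|$. By (3) and dominated convergence, this function differs from
$$X+\big(W(1)+\tfrac34D\big)+\tfrac34u^2\bar D$$
by $o(n)$ in mean square norm. Given $X$, the two noise terms are uncorrelated by circular symmetry. Per in-band coefficient, the first has variance $7/16$, and the second has variance at most $3/16$ because $|u|=1$. So $\mathsf E\|\hat X-X\|^2\le5n/8+o(n)$, and we conclude as in Sec. V-A. ∎

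The next bound concerns the model of [1, Sec. III] with all samples retained. Its input is minimum phase, as in [15], and has independent reflection coefficients, as in the ensembles of [16].

**Theorem 8.** *Let $\alpha\ge2$, and let the receiver observe $M$ equally spaced samples of the solution of* (1). *For every $\gamma$ and every $\rho>0$,*
$$\mathcal C\ge\log\frac{\rho^2}{8(2\rho+\alpha)}.$$

*Proof.* The samples pass through independent per-sample channels. Their intensities have the law of $|X(t_i)+W_i|^2$, with independent $W_i\sim\mathcal N_{\mathbb C}(0,M/n)$. Subtract $M/n$ and project onto $\mathcal T$. This estimates $|X|^2$ with mean square error at most $m(2\rho+M/n)$. Hence
$$I(X;Y)\ge h(|X|^2)-\tfrac m2\log\big(2\pi e(2\rho+M/n)\big). \tag{13}$$

Let $k_1,\dots,k_d$ be independent in the unit disc, with densities $\frac{\nu_l}\pi(1-|k|^2)^{\nu_l-1}$, where $\nu_l=2n+2l$. Define
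$$\phi_0=1,\qquad\phi_l(\zeta)=\phi_{l-1}(\zeta)+k_l\zeta^l\,\overline{\phi_{l-1}(1/\bar\zeta)}.$$
By Rouché's theorem, $\phi_d$ has no zeros in the closed disc. Step $l$ acts on the $l-1$ existing free coefficients with real determinant $(1-|k_l|^2)^{l-1}$. It multiplies the modulus of the resultant with the reversed polynomial by $(1-|k_l|^2)^l$, and the expected coefficient energy by $1+1/(\nu_l+1)$. Also
$$\mathsf E\log(1-|k_l|^2)=-1/\nu_l,\qquad h(k_l)=\log(\pi/\nu_l)+1-1/\nu_l.$$

Put $\Sigma=\sum_l1/\nu_l$ and $E=n\rho e^{-\Sigma}$. Let $X=n^{-1/2}x_0\phi_d$, with $x_0$ independent and uniform on $(1-1/n)E\le|x_0|^2\le E$. This input meets the power constraint, and its branch is fixed. By (5) and (6),
$$h(|X|^2)\ge2d\log E+d\log\frac2n+\sum_l\Big(\log\frac\pi{\nu_l}+1-\frac{2l}{\nu_l}\Big)-O(\log n).$$
Since $1-2l/\nu_l=2n/\nu_l$, the terms in $\Sigma$ cancel up to $O(1)$. As $\int_0^1\log(2+2u)\,du=\log(8/e)$, the right side is $n\log(2\pi e\rho^2/8)-O(\log n)$. Substitute into (13). ∎

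*Remark 3.* The bandwidth estimate of [1, Sec. VIII] makes $\alpha$ proportional to $\rho$. A receiver that keeps one sample per input degree of freedom then has a bounded per-sample SNR, and hence a bounded rate. Theorem 8 still gives $\log\rho-O(1)$.

## VII. Conclusion

Nonlinear phase noise erases the phase of a single sample, but across a waveform it records the intensity inside the fiber, where less noise has accumulated. With in-band jointly Wiener noise and a noiseless wideband receiver, this raises the high-power capacity from the per-sample value $\frac12\log(\rho/2)$ to $\log(4\rho)+o(1)$. At least $\log(3\rho)-o(1)$ survives any fixed level of white receiver noise. The exact constant for $0<\theta<\infty$, and for wider noise bands, is not determined here.

## Appendix A: Proof of Lemma 3

We construct a right inverse of $L_b$ by interpolation. Almost surely, the $2d$ points $\zeta_i,1/\bar\zeta_i$ are distinct. Let $q_i=b/(\zeta-\zeta_i)$ if $|\zeta_i|<1$, and $q_i=\zeta b/(\zeta-\zeta_i)$ otherwise. For $f\in\mathcal T$, put $\tilde f=\zeta^df$ and
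$$v_0=\sum_i\frac{\tilde f(\zeta_i)}{b^*(\zeta_i)}\,\frac{q_i}{q_i(\zeta_i)}.$$
The polynomial $\zeta^d(L_bv_0-f)=b^*v_0+bv_0^*-\tilde f$ vanishes at each $\zeta_i$, and by symmetry at each $1/\bar\zeta_i$. So $L_bv_0-f$ is a real multiple of $|b|^2$. Integrating over a period identifies the multiple, and shows that $L_bv=f$ for
$$v=\Big(v_0-b\,\frac{\Re\langle v_0,b\rangle}{\|b\|^2}\Big)+b\,\frac{\int_0^nf}{2\|b\|^2}.$$

The bracket is an orthogonal projection of $v_0$. As an operator on $f$, the last term has rank one and norm $\sqrt n/(2\|b\|)$. The $i$th term of $v_0$ has real rank at most two and norm at most
$$w_i=\frac{\big(\frac1n\sum_{s=0}^{2d}|\zeta_i|^{2s}\big)^{1/2}\,\|q_i\|}{|b^*(\zeta_i)|\,|q_i(\zeta_i)|}.$$
The numbers $1/s_i$ are dominated by the singular values of any right inverse. Moreover, $\mathrm{tr}|\mathsf A+\mathsf B|^{1/2}\le\mathrm{tr}|\mathsf A|^{1/2}+\mathrm{tr}|\mathsf B|^{1/2}$ for all matrices [17]. Hence
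$$\mathsf E\sum_is_i^{-1/2}\le c+2\,\mathsf E\sum_iw_i^{1/2}.$$

The substitution $b\mapsto b^*$ preserves the law of $b$, reflects its zeros, and preserves $w_i$ and $\beta_i$. It thus suffices to treat zeros inside the disc. There
$$\beta_i=\frac{|b^*(\zeta_i)|}{\sqrt{K(\zeta_i)}},\qquad w_i\le\frac{\sqrt2\,\|q_i\|}{\beta_i\,|b'(\zeta_i)|},$$
where the derivative is taken in $\zeta$. For nonnegative $\Phi$, the Kac–Rice formula [18] states that
$$\mathsf E\sum_{|\zeta_i|<1}\Phi(\zeta_i,b)=\int_{|\zeta|<1}\frac{\mathsf E\big[|b'(\zeta)|^2\,\Phi(\zeta,b)\mid b(\zeta)=0\big]}{\pi K(\zeta)}\,d^2\zeta. \tag{14}$$

Put $r=|\zeta|$, $y=n(1-r)$ and $\ell=n/\max(1,y)$. Summing geometric series gives
$$K(\zeta)\ge\frac\ell{cn},\qquad\mathsf E|b'(\zeta)|^2\le\frac{c\ell^3}n,\qquad\mathsf E\|q\|^2\le cn\ell,$$
where $q=(b(\cdot)-b(\zeta))/(\cdot-\zeta)$. Conditioning on $b(\zeta)=0$ only decreases these second moments.

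Under this conditioning, $b^*(\zeta)/\sqrt K$ is a centered complex Gaussian of variance $1-r^{2d}/K^2$. Now
$$\frac K{r^d}=\frac1n\sum_{s=0}^d\cosh\big((2s-d)\log r\big)\ge1+\frac{y^2}8.$$
The conditional mean of $\beta^{-1}$ is therefore at most $c/\min(1,y)$.

Apply Hölder's inequality, with exponents $4,4,2$, to $|b'|^{3/2}\|q\|^{1/2}\beta^{-1/2}$. For $\Phi=w^{1/2}$, the integrand in (14) is then at most
$$c\,n^{1/2}\ell^{3/2}\min(1,y)^{-1/2}=c\,n^2\max(1,y)^{-3/2}\min(1,y)^{-1/2}.$$
For $\Phi=\beta^{-1/2}$, Cauchy–Schwarz gives the smaller bound $c\ell^2\min(1,y)^{-1/2}$. After angular integration the area element is at most $2\pi\,dy/n$, so both integrals are at most $cn$. ∎

## Appendix B: Proof of Lemma 4

We integrate over the zeros. Put
$$\Gamma=n^{-2d}|b_d|^{2d}\prod_{i<l}|\zeta_i-\zeta_l|^2,\qquad\mathsf C_{il}=\frac1{n(1-\zeta_i\bar\zeta_l)}.$$
Since $|\mathrm{Res}(p,p^*)|=|b_d|^{2d}\prod_{i,l}|1-\zeta_i\bar\zeta_l|$, Cauchy's determinant identity and (5) give
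$$J(b)\ge n^{-1/2}|b_d|\,\Gamma/|\det\mathsf C|.$$
In these coordinates, Lebesgue measure on the coefficients is $(n^{2d}/d!)\,\Gamma\,d^2b_d\prod_id^2\zeta_i$. Therefore
$$\mathsf EJ^{-1/4}\le c^n\int e^{-\|b\|^2}|b_d|^{-1/4}\,\Gamma^{3/4}\,|\det\mathsf C|^{1/4}\,d^2b_d\prod_i(n\,d^2\zeta_i). \tag{15}$$

We bound $\Gamma$ by a weighted form of Mahler's argument for discriminants [19]. Put
$$r_i=\max(1,|\zeta_i|),\qquad y_i=n\big(1-\min(|\zeta_i|,|\zeta_i|^{-1})\big),\qquad\mathcal M=|b_d|\prod_ir_i.$$
Jensen's formula gives $\mathcal M\le\|b\|$. For $0\le s<d$, let $a_s=\min(s+1,d-s)/n$. Then
$$\prod_sa_s^{-1}\le c^n,\qquad\sum_sa_s|\zeta_i|^{2s}\le cn(1+y_i)^{-2}r_i^{2d-2}.$$
Hadamard's inequality for the matrix $[\sqrt{a_s}\,\zeta_i^s]$ now yields
$$\Gamma\le c^n(\mathcal M^2/n)^d\prod_i(1+y_i)^{-2}r_i^{-2}.$$

Insert this bound in (15), replace $e^{-\|b\|^2}$ by $e^{-\mathcal M^2}$, and integrate over $b_d$. That integration contributes at most $c^n\prod_ir_i^{-7/4}$, so
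$$\mathsf EJ^{-1/4}\le c^n\int|\det\mathsf C|^{1/4}\prod_id\varpi(\zeta_i),\qquad d\varpi=n(1+y)^{-3/2}r^{-13/4}d^2\zeta. \tag{16}$$

The measure $\varpi$ is rotation invariant. On each side of the unit circle, it gives $y$ a density at most $2\pi(1+y)^{-3/2}$. Its total mass is therefore bounded, and since $|\mathsf C_{ii}|\le1/y_i$,
$$\int(1+|\mathsf C_{ii}|)^{3/4}d\varpi(\zeta_i)\le c. \tag{17}$$
It also gives $\log|\zeta|$ a density at most $2\pi n$, whence $\int|\log|\zeta|-u|^{-1/2}d\varpi\le c\sqrt n$ for every real $u$. Combining this with
$$\int_0^{2\pi}|1-e^{u+j\phi}|^{-3/2}d\phi\le c(1+|u|^{-1/2}),$$
we obtain, for $l\ne i$ and every $\zeta_l$,
$$\int|\mathsf C_{il}|^{3/2}d\varpi(\zeta_i)\le c/n. \tag{18}$$

By Hadamard's inequality,
$$|\det\mathsf C|\le\prod_i\Big(\sum_l|\mathsf C_{il}|^{3/2}\Big)^{2/3}\le P_0\,(P_-P_+)^{2/3},$$
where
$$P_0=\prod_i(1+|\mathsf C_{ii}|),\qquad P_-=\prod_i\Big(1+\sum_{l<i}|\mathsf C_{il}|^{3/2}\Big),$$
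and $P_+$ is defined like $P_-$ with $l>i$.

By (17), the integral of $P_0^{3/4}$ is at most $c^n$. Integrating $P_-$ successively over $\zeta_d,\dots,\zeta_1$ and using (18) bounds its integral by $c^n$. The same holds for $P_+$ in the opposite order. Since $P_\pm\ge1$, Hölder's inequality with three equal exponents bounds the integral in (16) by $c^n$. ∎
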